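\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\def\R{\mathbb R}
\def\DD{\mathbb D}
\def\ba{\mathbf a}
\def\bd{\mathbf d}
\def\be{\mathbf e}
\def\bg{\mathbf g}
\def\bn{\mathbf n}
\def\bv{\mathbf v}
\def\bw{\mathbf w}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bz{\mathbf z}
\def\blam{\boldsymbol\lambda}
\def\ii{\mathrm i}
\def\RE{\operatorname{Re}}

\begin{document}
\title{The Round Complexity of Multi-Step Inertial ADMM\\ for Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, it is attractive to accelerate the alternating direction method of multipliers (ADMM) by changing only the server. The recent method MiFedADMM does so by adding $s$ past differences to the aggregated model. We ask how many communication rounds these $s$ inertial steps can save. For closed convex losses, arbitrary penalties, full participation and one exact local update per round, we answer this question up to absolute constants. With the best constant coefficients, $\Theta(\epsilon^{-1}+(s+1)^{-1}\epsilon^{-2})$ rounds are necessary and sufficient to bring the relative KKT residual of the iterates below $\epsilon$ and keep it there. The bound is attained by explicit negative coefficients that do not depend on the problem. In particular, the server alone can improve the last-iterate rate of ADMM from $K^{-1/2}$ to $K^{-1}$. Nonnegative coefficients require $\Omega(\epsilon^{-2})$ rounds for every $s$, and so do all coefficients if the subdifferentials are replaced by general monotone operators.
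\end{abstract}

\section{Introduction}
In federated learning (FL), $N$ clients train one model by exchanging messages with a server. With local losses $f_i$ and weights $p_i>0$, the task has the consensus form
\begin{equation}\label{prob}
\min_{\bx,\by_1,\dots,\by_N\in\R^n}\ \sum_{i=1}^Np_if_i(\by_i)\qquad\text{s.t.}\quad\by_i=\bx,\quad i=1,\dots,N.
\end{equation}
The main cost is the number of communication rounds (CRs). ADMM suits this problem well \cite{boyd,zhou}, since for convex losses it converges with any penalties and without smoothness. However, its residual after $K$ rounds is only $\mathcal O(K^{-1/2})$ \cite{he}, and this exponent is sharp \cite{davis}. Averaging the output does not yield an $\mathcal O(K^{-1})$ bound on the KKT residual either \cite{chen}.

The rate $\mathcal O(K^{-1})$ is attained by Halpern-type and fast Krasnosel'ski\u\i--Mann variants of ADMM \cite{kim,sun,tran}, and it is optimal in a linear-span model \cite{chen}. These methods accelerate the whole primal--dual fixed-point iteration. In FL they therefore need either a new update rule at every client, or a server that tracks and addresses each client separately.

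Li, Wang, Yan, Yan and Han \cite{li} proposed a different design, {\tt MiFedADMM}. Its clients are unchanged. Its server sees only the aggregate, adds a combination of the last $s$ differences of aggregates with coefficients in $(0,1/2)$, and broadcasts the result. For $s=1$, smooth losses and large penalties, they bound the smallest squared gradient norm by $\mathcal O(1/K)$, the same order as without inertia \cite{zhou}. In their experiments, the number of CRs falls as $s$ goes from $1$ to $3$. This suggests a question: \emph{how many rounds can a server save with $s$ inertial steps, and with which coefficients?}

Multi-step inertia on the whole iterate, including negative coefficients, has been studied in \cite{combettes,liang}. The closest work is that of Poon and Liang \cite{poon}. They show that ADMM spirals on nonsmooth problems. On the intersection of two lines, they observe that positive inertia slows it down while a negative second coefficient helps. Their extrapolation acts on the full fixed-point variable, and their acceleration guarantee is local. To our knowledge, neither a global speed-up nor a lower bound in terms of $s$ was known for inertia applied only to the aggregate.

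Our contributions concern the setting described in Section \ref{sec:design}.
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item \textbf{Algorithm.} We give explicit negative coefficients that depend only on $s$. With them, the method converges for all closed convex losses and all penalties, provided a stationary point exists.
\item \textbf{Convergence rate.} For every $K>s$, the KKT residual and the objective error of the last iterate are $\mathcal O(1/\sqrt{(s+1)K})$. Taking $s=K-1$ gives the order of the Halpern-type methods with unchanged clients.
\item \textbf{Optimality.} No constant coefficients do better, even if they are tuned to the target accuracy. Nonnegative coefficients save at most an absolute constant factor. For monotone operators the same is true of all coefficients, so the speed-up cannot follow from fixed-point theory alone.
\end{enumerate}

Section \ref{sec:pre} fixes the notation and Section \ref{sec:alg} describes the method. Section \ref{sec:conv} states the upper and lower bounds, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

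\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Let $\beta_i>0$ be the penalties and $\beta:=\sum_i\beta_i$. For $Y=(\by_1,\dots,\by_N)$, put
\[
\langle Y,Y'\rangle:=\sum_i\frac{\beta_i}{\beta}\langle\by_i,\by_i'\rangle,\qquad
\overline Y:=\sum_i\frac{\beta_i}{\beta}\by_i,\qquad F(Y):=\sum_ip_if_i(\by_i).
\]
Norms and subdifferentials of tuples refer to this inner product. We identify $\bx\in\R^n$ with $(\bx,\dots,\bx)$. This preserves norms, and $Y-\overline Y$ is orthogonal to every such tuple. For any sequence, $\triangle\bz^k:=\bz^k-\bz^{k-1}$. The open unit disc in $\mathbb C$ is $\DD$. The letter $C$ denotes a positive \emph{absolute} constant that may change from line to line.

\subsection{Stationary point}
\begin{definition}
A triple $(\bx^*,Y^*,\Lambda^*)$ is a stationary point of \eqref{prob} if
\begin{equation}\label{kkt}
-\blam_i^*\in p_i\partial f_i(\by_i^*),\qquad\by_i^*=\bx^*\quad(i=1,\dots,N),\qquad\textstyle\sum_i\blam_i^*=0.
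\end{equation}
\end{definition}
The iterates $(\bx^k,Y^k,\Lambda^k)$ below satisfy the first condition exactly. The KKT residual $R_k$ measures the other two, and $D$ measures the distance from the starting point $(\hat\bx^0,\Lambda^0=0)$ to a stationary point:
\[
R_k^2:=\|Y^k-\bx^k\|^2+\Big\|\frac1\beta\sum_i\blam_i^k\Big\|^2,\qquad
D^2:=\|\hat\bx^0-\bx^*\|^2+\sum_i\frac{\|\blam_i^*\|^2}{\beta\beta_i}.
\]

\subsection{Assumptions}
\begin{assumption}\label{ass}
Each $f_i:\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and \eqref{prob} has a stationary point.
\end{assumption}
We fix one stationary point. No condition is placed on the penalties.

\section{Multi-step inertial ADMM for convex FL}\label{sec:alg}
\subsection{Algorithmic design}\label{sec:design}
We study {\tt MiFedADMM} with full participation, one exact local update per CR, and a constant coefficient vector $\ba=(a_0,\dots,a_{s-1})\in\R^s$. Start from $\by_i^0=\hat\bx^0$ and $\blam_i^0=0$, with $\hat\bx^k=\hat\bx^0$ for $k<0$. Round $k\ge1$ is
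\begin{equation}\label{alg}
\begin{aligned}
\text{server:}\quad&\hat\bx^k=\frac1\beta\sum_i(\beta_i\by_i^{k-1}+\blam_i^{k-1}),\qquad
\bx^k=\hat\bx^k+\sum_{j=0}^{s-1}a_j\triangle\hat\bx^{k-j},\\
\text{client $i$:}\quad&\by_i^k=\arg\min_{\by}\Big\{p_if_i(\by)+\langle\blam_i^{k-1},\by\rangle+\frac{\beta_i}2\|\by-\bx^k\|^2\Big\},\\
&\blam_i^k=\blam_i^{k-1}+\beta_i(\by_i^k-\bx^k).
\end{aligned}
\end{equation}
The case $s=0$ is ordinary ADMM. Throughout, we write
\[
S:=s+1,\qquad\pi_0:=1,\qquad\pi_j:=-a_{j-1}\ \ (1\le j\le s),\qquad\pi_j:=0\ \ (j>s),
\]
and $c_j:=\pi_{j-1}-\pi_j$ for $j\ge1$. Then $\sum_jc_j=1$ and $\bx^k=\sum_jc_j\hat\bx^{k+1-j}$.

\subsection{Choice of the inertial coefficients}
We propose
\begin{equation}\label{coef}
a_{j-1}=-\frac{\big(1-\sqrt{j/S}\big)^2}{5\sqrt{jS}},\qquad j=1,\dots,s.
\end{equation}
\begin{lemma}\label{lem:coef}
The coefficients \eqref{coef} satisfy:
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
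\item $c_1\ge4/5$ and $c_1\ge c_2\ge\dots\ge0$;
\item $\sum_{j\ge0}\pi_j\le2$, and $\pi_j\le1/(5j)$ for $j\ge1$;
\item $c_{j+1}^2\le\pi_j/(5j^3)$ for $j\ge1$;
\item $c_\ell\ge S^{-1/2}\ell^{-3/2}/20$ for $1\le\ell\le S/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(t)=(1-\sqrt t)^2/\sqrt t$ on $(0,1]$ and $\psi(t)=0$ for $t>1$. Then $\pi_j=\psi(j/S)/(5S)$ for $j\ge1$. The function $\psi$ is convex and nonincreasing, $\psi(t)\le1/t$, and $\int_0^1\psi=2/3$. This gives a) and b). On $(0,1]$ we have $\psi'(t)=-(1-t)/(2t^{3/2})$, and hence $\psi'(t)^2\le\psi(t)/t^3$. By convexity, for $j\ge1$,
\[
|\psi'((j+1)/S)|\le5S^2c_{j+1}\le|\psi'(j/S)|.
\]
The right inequality gives c). The left one gives d) for $\ell\ge2$, and a) covers $\ell=1$.
\end{proof}
\begin{remark}
The broadcast is thus a convex combination of the last $S$ aggregates. Its mean lag is bounded, but it places weight on every time scale up to $S$. This damps the slow oscillations of ADMM without delaying its progress. The server stores $S$ vectors in $\R^n$, whatever the number of clients.
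\end{remark}

\section{Convergence analysis}\label{sec:conv}
Let $G^k:=(-\blam_i^k/\beta_i)_{i=1}^N$, and define $G^*$ likewise. Put $\bw^k:=\hat\bx^0$ for $k\le0$ and $\bw^k:=(\bw^{k-1}+\hat\bx^{k+1})/2$ for $k\ge1$. We also write
\[
\bg^k:=\overline{G^k},\qquad H^k:=G^k-\bg^k-G^*,\qquad U^k:=\triangle H^k,\qquad\bv^k:=\triangle\bw^k.
\]
The tuples $H^k$ and $U^k$ have mean zero. They form the part of the state that the server does not see. In Sections \ref{sec:glob} and \ref{sec:rate}, Assumption \ref{ass} is in force.

\subsection{Global convergence}\label{sec:glob}
We first rewrite the iteration in these variables.
\begin{lemma}\label{lem:id}
For every $\ba\in\R^s$ and $k\ge1$, we have $G^k\in\beta^{-1}\partial F(Y^k)$ and
\begin{gather}
\bg^k=\sum_{j\ge1}c_j(\bw^{k-j}-\bw^k)=-\sum_{j\ge0}\pi_j\bv^{k-j},\qquad
Y^k=\bx^k-\triangle G^k=\bw^k+\bv^k+\bg^k-U^k,\label{id}\\
R_k^2=\|U^k\|^2+\|\triangle\bg^k\|^2+\|\bg^k\|^2.\label{res}
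\end{gather}
\end{lemma}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

These identities lead to a descent property.
\begin{lemma}\label{lem:desc}
Let $\ba$ be given by \eqref{coef}, and define
\[
V_k:=\|H^k\|^2+\sum_{j\ge0}\pi_j\|\bw^{k-j}-\bx^*\|^2,\qquad Q_k:=\sum_{j\ge1}c_j\|\bw^k-\bw^{k-j}\|^2.
\]
Then $V_0\le2D^2$, and $V_k+\|U^k\|^2+\frac12Q_k\le V_{k-1}$ for all $k\ge1$.
\end{lemma}
\begin{theorem}\label{thm:glob}
With the coefficients \eqref{coef}, the sequence $(\bx^k,Y^k,\Lambda^k)$ converges to a stationary point of \eqref{prob}.
\end{theorem}
\begin{proof}The lemma and the theorem are proved in Appendix \ref{app:desc}.\end{proof}

\subsection{Sublinear rate of convergence}\label{sec:rate}
The rate is governed by the motion that remains after round $\tau$,
\[
M(\tau):=\sum_{k>\tau}\big(\|U^k\|^2+\|\bv^k\|^2\big).
\]
Lemma \ref{lem:desc} gives $M(0)\le5D^2$, which leads only to the usual rate. We will show that $M(S)\le CD^2/S$. The first ingredient uses monotonicity between consecutive rounds.
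\begin{lemma}\label{lem:energy}
Let $\ba$ be given by \eqref{coef}. For an integer $\tau\ge1$, put $B_\tau:=2M(\tau)/\tau+D^2/\tau^2$. Then
\[
\sum_{k>3\tau}\sum_{j=1}^{\tau}c_j\|\bv^k-\bv^{k-j}\|^2\le2B_\tau,\qquad\text{and}\qquad R_k^2\le21B_\tau\quad\text{for }k>3\tau.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:energy}.\end{proof}

The second ingredient bounds the hidden motion $U^k$ by the visible motion $\bv^k$. Its proof uses function values, and it is a discrete form of the virial (equipartition) argument of mechanics.
\begin{lemma}\label{lem:virial}
Let $\ba$ be given by \eqref{coef}. For every integer $\tau\ge1$,
\[
M(5\tau)\le\frac{M(\tau)}{500}+C\sum_{k>3\tau}\|\bv^k\|^2+\frac{CD^2}{\tau}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:virial}.\end{proof}

Applying the two lemmas on geometrically growing time scales gives the rate.
\begin{theorem}\label{thm:rate}
Suppose Assumption \ref{ass} holds, $s\ge0$, and $\ba$ is given by \eqref{coef}. For all $K\ge1$,
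\[
R_K\le CD\Big(\frac1{\sqrt{SK}}+\frac{S}{K^2}\Big),\qquad|F(Y^K)-F(Y^*)|\le C\beta DR_K.
\]
In particular, $R_K\le CD/\sqrt{(s+1)K}$ for all $K>s$.
\end{theorem}
\begin{proof}See Appendix \ref{app:rate}.\end{proof}

\subsection{Optimality of the rate}
Now let $\ba\in\R^s$ be arbitrary. As in \cite{davis,poon}, the hard instances are pairs of lines. For $\theta\in(0,1)$, the instance $\mathcal I_\theta$ has $N=n=2$, $\beta_1=\beta_2$ and $\hat\bx^0=\be_1=(1,0)$. Its loss $f_i$ is the indicator function of the line
\[
\{\by:\langle\bn_i,\by\rangle=0\},\qquad\bn_{1,2}:=(\sqrt\theta,\pm\sqrt{1-\theta}).
\]
The origin is a stationary point, with $D=1$. Following the frequency-domain view of algorithms \cite{lessard}, we encode the server by
\[
P(z):=\sum_{j\ge0}\pi_jz^j,\quad Z(z):=(1-z)P(z),\quad A(z):=2-z-Z(z),\quad T(z):=\frac{A(z)}{(1-z)Z(z)},
\]
and put $m:=P(1)$. The next lemma says that stability alone forces $T$ to be close to a pure double pole within a distance of order $1/S$ from $z=1$.
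\begin{lemma}\label{lem:T}
Suppose that $\{R_k\}$ is bounded on each instance $\mathcal I_\theta$. Then:
\begin{enumerate}[leftmargin=17pt,label=\alph*)]
\item $T=h^2$ on $\DD$, where $h$ is analytic, $\RE h>0$ and $h(0)=1$.
\item $m\ge1/4$ and $\sum_j(j+1)a_j+(\sum_ja_j)^2\le1$.
\item With $\Gamma=CS\ge2$,
\begin{equation}\label{local}
|m(1-z)^2T(z)-1|\le\Gamma|1-z|\qquad\text{for }z\in\DD,\ |1-z|\le1/\Gamma.
\end{equation}
If all $a_j\ge0$, then \eqref{local} holds with $\Gamma=10$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:T}.\end{proof}

\begin{theorem}\label{thm:low}
For $\ba\in\R^s$ and $K\ge1$, let $\delta$ be the supremum of $R_k$ over all $k\ge K$ and all instances $\mathcal I_\theta$. Then
\[
\delta\ge\max\Big\{\frac1{2K},\ \frac1{C\sqrt{SK}}\Big\}.
\]
If all $a_j\ge0$, then $\delta\ge1/(C\sqrt K)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:low}.\end{proof}

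Let $\mathcal K(\ba,\epsilon)$ be the least $K\ge1$ such that $R_k\le\epsilon D$ for all $k\ge K$, on all problems satisfying Assumption \ref{ass}, with all penalties and starting points. It is $\infty$ if there is no such $K$. We can now answer the question of the introduction.
\begin{corollary}\label{cor}
For all $s\ge0$ and $0<\epsilon\le1$, with absolute implied constants,
\[
\min_{\ba\in\R^s}\mathcal K(\ba,\epsilon)=\Theta\Big(\frac1\epsilon+\frac1{(s+1)\epsilon^2}\Big),\qquad
\min_{\ba\in[0,\infty)^s}\mathcal K(\ba,\epsilon)=\Theta\Big(\frac1{\epsilon^2}\Big).
\]
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem \ref{thm:low}. For the first upper bound, use \eqref{coef} with $S'=\min\{S,\lceil1/\epsilon\rceil\}$ in place of $S$, padded with zeros. Theorem \ref{thm:rate} gives $\mathcal K\le S'+1+C/(S'\epsilon^2)$. For the second, take $S'=1$, that is, $\ba=0$.
\end{proof}

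\begin{remark}
The lower bounds also hold for linear regression with one sample per client. Indeed, replace each indicator by $\frac\rho2\langle\bn_i,\by\rangle^2$. For fixed $k$ and fixed penalties, the iterates tend to those of $\mathcal I_\theta$ as $\rho\to\infty$.
\end{remark}
\begin{remark}
The two-step and three-step schedules tested in \cite{li} tend to $(0.4,0.4)$ and $(0.4,0.4,0.4)$. Both vectors violate Lemma \ref{lem:T} b), so each has unbounded residuals on some $\mathcal I_\theta$. This does not contradict those experiments, which use partial participation and penalties proportional to the smoothness constants.
\end{remark}

Finally, the speed-up depends on the clients minimizing functions.
\begin{theorem}\label{thm:mono}
Replace $\partial f_i$ by a maximal monotone operator $\mathcal A_i$ in \eqref{kkt} and in the optimality condition of the local update. For each $K\ge1$ there is an instance with $D=1$ on which $R_K^2\ge1/(eK)$ for every server rule with $\bx^k\in\operatorname{span}\{\hat\bx^0,\dots,\hat\bx^k\}$.
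\end{theorem}
\begin{proof}
Take $N=n=2$, $p_i=\beta_i=1/2$, $\hat\bx^0=0$ and $\mathcal A_{1,2}(\by)=\sqrt{K-1}\,J\by\pm\be_1$, where $J$ is the rotation by a right angle. Then $\bx^*=0$, $G^*=(\be_1,-\be_1)$ is stationary and $D=1$. By induction the two clients have opposite states, so $\hat\bx^k=\bx^k=0$ for all $k$. The vector $\bz^k:=-2\blam_1^k-\be_1$ satisfies $\bz^k=\sqrt{K-1}\,J\by_1^k$ and $\by_1^k+\bz^k=\bz^{k-1}$. Hence $\|\by_1^k\|^2=\|\bz^{k-1}\|^2/K$ and $\|\bz^k\|^2=(1-1/K)\|\bz^{k-1}\|^2$. Therefore $R_K^2=K^{-1}(1-1/K)^{K-1}\ge1/(eK)$.
\end{proof}

\section{Conclusion}\label{sec:end}
On convex problems, $s$ inertial steps at the server reduce the worst-case number of CRs of ADMM by a factor of order $\min\{s+1,1/\epsilon\}$, and by no more. The saving requires negative coefficients, and it is not available for general monotone operators.

Our constants are not optimized, and we make no claim about practical performance at small $s$. Two questions remain open. One is whether time-varying or adaptive coefficients can beat Corollary \ref{cor} with the same $s$. The other is how much of the saving survives partial participation and several local updates per round.

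\appendix
\section{Some basics}\label{app:basic}
Let $\gamma_1,\dots,\gamma_r\ge0$ have sum $1$, with $\gamma_1\ge4/5$. For vectors $\bz_0,\dots,\bz_r$, put $\bd_j=\bz_j-\bz_0$, $\bg=\sum_{j\ge1}\gamma_j\bd_j$ and $Q=\sum_{j\ge1}\gamma_j\|\bd_j\|^2$. Then
\begin{equation}\label{key}
2\langle2\bz_0-\bz_1+\bg,\bg\rangle\le\sum_{j\ge1}\gamma_j\|\bz_j\|^2-\|\bz_0\|^2-\tfrac12Q.
\end{equation}
Indeed, the right side equals $2\langle\bz_0,\bg\rangle+Q/2$, so we must show $2\langle\bg-\bd_1,\bg\rangle\le Q/2$. Let $\sigma^2=\sum_j\gamma_j\|\bd_j-\bg\|^2=Q-\|\bg\|^2$. Since $\gamma_1(\bg-\bd_1)=\sum_{j\ge2}\gamma_j(\bd_j-\bg)$, the Cauchy--Schwarz inequality gives
\[
\gamma_1^2\|\bg-\bd_1\|^2\le(1-\gamma_1)\big(\sigma^2-\gamma_1\|\bg-\bd_1\|^2\big).
\]
Thus $\|\bg-\bd_1\|^2\le\sigma^2(1-\gamma_1)/\gamma_1\le\sigma^2/4$, and $2\langle\bg-\bd_1,\bg\rangle\le\sigma\|\bg\|\le Q/2$.

We also use the following classical facts; see \cite{conway,duren,rivlin}. The \emph{inner disc} of a disc is the closed concentric disc of half the radius.
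\begin{itemize}[leftmargin=17pt]
\item (Herglotz, Carath\'eodory.) Let $h$ be analytic on $\DD$ with $\RE h>0$. Then $\RE h(z)=\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu(\zeta)$ for a positive measure $\nu$ of mass $\RE h(0)$ on the unit circle. Every Taylor coefficient of $h$ of positive order has modulus at most $2\RE h(0)$.
\item (Harnack.) On the inner disc, a positive harmonic function is at least one third of its value at the center.
\item (Schottky.) An analytic function on a disc that omits $0$ and $1$, and has modulus at most $1$ at the center, is bounded on the inner disc by an absolute constant.
\item (Bernstein.) A polynomial $q$ of degree at most $d$ satisfies $|q'(0)|\le d\max_{[-1,1]}|q|$.
\end{itemize}

\section{Proofs of the results in Section \ref{sec:conv}}
The iteration commutes with translations, so we take $\bx^*=0$.

\subsection{Proof of Lemma \ref{lem:id}}\label{app:id}
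The local updates give $-\blam_i^k\in p_i\partial f_i(\by_i^k)$ and $Y^k=\bx^k-\triangle G^k$. The first relation is the stated inclusion. The second gives \eqref{res}, since $\triangle G^k=U^k+\triangle\bg^k$ is an orthogonal sum. It also gives
\[
\hat\bx^{k+1}=\overline{Y^k}-\bg^k=\bx^k-2\bg^k+\bg^{k-1}\qquad(k\ge1).
\]
As $\hat\bx^1=\hat\bx^0$, we have $\hat\bx^{k+1}=2\bw^k-\bw^{k-1}$ for all integers $k$. With $\bz^k:=\sum_jc_j\bw^{k-j}$, this implies $\bx^k=2\bz^k-\bz^{k-1}$. Hence
\[
2(\bw^k-\bz^k+\bg^k)=\bw^{k-1}-\bz^{k-1}+\bg^{k-1}\qquad(k\ge1).
\]
The right side vanishes at $k=1$, so $\bg^k=\bz^k-\bw^k$ for all $k\ge0$. The second formula for $\bg^k$ follows from $\pi_j=\sum_{l>j}c_l$. Finally, $\overline{Y^k}=\hat\bx^{k+1}+\bg^k=\bw^k+\bv^k+\bg^k$ and $Y^k-\overline{Y^k}=-U^k$.\qed

\subsection{Proof of Lemma \ref{lem:desc} and Theorem \ref{thm:glob}}\label{app:desc}
The bound on $V_0$ follows from $H^0=-G^*$ and Lemma \ref{lem:coef} b). By monotonicity of $\partial F$ and \eqref{id},
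\[
0\le2\langle Y^k,G^k-G^*\rangle=2\langle2\bw^k-\bw^{k-1}+\bg^k,\bg^k\rangle-2\langle U^k,H^k\rangle.
\]
Apply \eqref{key} with $\gamma_j=c_j$ and $\bz_j=\bw^{k-j}$. The right side is then at most
\[
\sum_jc_j\|\bw^{k-j}\|^2-\|\bw^k\|^2-\tfrac12Q_k+\|H^{k-1}\|^2-\|H^k\|^2-\|U^k\|^2
=V_{k-1}-V_k-\|U^k\|^2-\tfrac12Q_k.
\]
This proves the lemma. Since $Q_k\ge\frac45\|\bv^k\|^2$, it follows that
\begin{equation}\label{bounds}
\|H^k\|,\ \|\bw^k\|\le\sqrt2D,\qquad\sum_{k\ge1}Q_k\le4D^2,\qquad M(0)\le5D^2.
\end{equation}
For later use, let $b_0\ge b_1\ge\dots\ge0$ be finitely supported. Summation by parts gives
\begin{equation}\label{abel}
\Big\|\sum_{j\ge0}b_j\bv^{k-j}\Big\|=\Big\|\sum_{j\ge0}(b_j-b_{j+1})(\bw^k-\bw^{k-j-1})\Big\|\le3Db_0.
\end{equation}

By \eqref{bounds} and \eqref{id}, the iterates are bounded, and $U^k$, $\bv^k$, $\bg^k$, $Y^k-\bw^k$ and $\bx^k-\bw^k$ tend to zero. The graph of $\partial F$ is closed, so every accumulation point is stationary. Define $V_k$ with respect to one such point. It is nonincreasing and tends to zero along a subsequence. Hence $V_k\to0$, which proves the theorem.\qed

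\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}
For $k>\tau$, define an energy that ignores the motion up to round $\tau$:
\[
E_k:=\|U^k\|^2+\sum_{j=0}^{k-\tau-1}\pi_j\|\bv^{k-j}\|^2,\qquad\text{so that}\qquad\sum_{k>\tau}E_k\le2M(\tau).
\]
Let $k\ge\tau+2$ and $r:=k-\tau-1$. By monotonicity and \eqref{id},
\[
0\le2\langle\triangle Y^k,\triangle G^k\rangle\le2\langle2\bv^k-\bv^{k-1}+\triangle\bg^k,\triangle\bg^k\rangle+\|U^{k-1}\|^2-\|U^k\|^2,
\]
where $\triangle\bg^k=\sum_jc_j(\bv^{k-j}-\bv^k)$. We merge the lags $j>r$, whose total weight is $\pi_r$, into the single vector $\bz:=\pi_r^{-1}\sum_{j>r}c_j\bv^{k-j}$. If $\pi_r=0$, put $\bz:=0$. By \eqref{abel} and Lemma \ref{lem:coef} c), $\pi_r\|\bz\|^2\le2D^2/r^3$.

Apply \eqref{key} with weights $c_1,\dots,c_r,\pi_r$ and vectors $\bv^k,\bv^{k-1},\dots,\bv^{k-r},\bz$. Since
\[
E_{k-1}-E_k=\|U^{k-1}\|^2-\|U^k\|^2+\sum_{j=1}^rc_j\|\bv^{k-j}\|^2-\|\bv^k\|^2,
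\]
we obtain
\begin{equation}\label{energy}
E_k-E_{k-1}+\frac12\sum_{j=1}^rc_j\|\bv^k-\bv^{k-j}\|^2\le\frac{2D^2}{r^3}.
\end{equation}
Choose $t\in(2\tau,3\tau]$ with $E_t\le2M(\tau)/\tau$. For $k>t$ we have $r>\tau$, and $\sum_{r>\tau}2r^{-3}\le\tau^{-2}$. Summing \eqref{energy} from $t+1$ proves the first claim, and also shows that $E_k\le B_\tau$ for $k\ge3\tau$.

For such $k$, split $\bg^k=-\sum_j\pi_j\bv^{k-j}$ at $j=k-\tau$. By Cauchy--Schwarz, \eqref{abel} and Lemma \ref{lem:coef} b),
\[
\|\bg^k\|\le\sqrt{2E_k}+3D\pi_{k-\tau}\le\sqrt{2B_\tau}+\frac{3D}{10\tau}\le2\sqrt{B_\tau}.
\]
Now \eqref{res} gives $R_k^2\le(1+16+4)B_\tau$ for $k>3\tau$.\qed

\subsection{Proof of Lemma \ref{lem:virial}}\label{app:virial}
The convex function $\Psi(Y):=(F(Y)-F(Y^*))/\beta-\langle G^*,Y\rangle$ is nonnegative and vanishes at $0$. Moreover, $H^k+\bg^k\in\partial\Psi(Y^k)$. Therefore
\begin{equation}\label{gap}
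0\le\Psi(Y^k)\le\langle H^k+\bg^k,Y^k\rangle=\langle\bg^k,\overline{Y^k}\rangle-\langle H^k,U^k\rangle\to0.
\end{equation}
For $k\ge2$, the subgradient inequality at $Y^{k-1}$ reads
\[
\Psi(Y^k)-\Psi(Y^{k-1})\ge\langle\bg^{k-1},\triangle\overline{Y^k}\rangle-\langle H^{k-1},U^k-U^{k-1}\rangle.
\]
With $W_k:=\Psi(Y^k)+\langle H^k,U^k\rangle$, this becomes
\[
\|U^k\|^2\le W_k-W_{k-1}-\langle\bg^{k-1},\,2\bv^k-\bv^{k-1}+\bg^k-\bg^{k-1}\rangle.
\]
Choose $t\in(4\tau,5\tau]$ with $\|U^t\|^2\le M(\tau)/\tau$, and sum over $k>t$. As $W_k\to0$ and $-W_t\le\sqrt2D\|U^t\|$,
\[
\sum_{k>5\tau}\|U^k\|^2\le D\sqrt{2M(\tau)/\tau}+C\sum_{k>4\tau}\big(\|\bv^k\|^2+\|\bg^k\|^2\big).
\]
The first term is at most $M(\tau)/500+250D^2/\tau$. For $k>4\tau$, \eqref{abel} and Lemma \ref{lem:coef} b) give
\[
\|\bg^k\|\le\sum_{j<k-3\tau}\pi_j\|\bv^{k-j}\|+\frac D{k-3\tau}.
\]
By Young's convolution inequality, $\sum_{k>4\tau}\|\bg^k\|^2\le8\sum_{k>3\tau}\|\bv^k\|^2+2D^2/\tau$. The lemma follows.\qed

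\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}
\underline{Bound the visible motion.} Let $\ell$ be an integer with $1\le\ell\le\min\{\tau,S/2\}$. We have the identity
\[
\frac{\ell(\ell+1)}2\bv^k=\sum_{j=1}^\ell(\bw^k-\bw^{k-j})+\sum_{j=1}^\ell(\ell-j)(\bv^k-\bv^{k-j}).
\]
Since $c_j\ge c_\ell$ for $j\le\ell$, Cauchy--Schwarz yields
\[
\|\bv^k\|^2\le\frac{8Q_k}{\ell^3c_\ell}+\frac8{\ell c_\ell}\sum_{j=1}^\ell c_j\|\bv^k-\bv^{k-j}\|^2.
\]
Sum over $k>3\tau$, using \eqref{bounds}, Lemma \ref{lem:energy} and Lemma \ref{lem:coef} d). Inserting the result into Lemma \ref{lem:virial} gives an absolute constant $C_1\ge1$ such that
\begin{equation}\label{rec}
M(5\tau)\le\Big(\frac1{500}+\frac{C_1\sqrt{S\ell}}\tau\Big)M(\tau)+C_1D^2\Big(\frac{\sqrt S}{\ell^{3/2}}+\frac{\sqrt{S\ell}}{\tau^2}+\frac1\tau\Big).
\end{equation}

\underline{Bound $M(\tau)$.} We claim that
\begin{equation}\label{rec2}
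M(5\tau)\le\frac{M(\tau)}{250}+\frac{CS^2D^2}{\tau^3}\qquad(1\le\tau\le S).
\end{equation}
Put $\eta:=(500C_1)^{-2}$ and $\ell:=\lfloor\eta\tau^2/S\rfloor\le\tau/2$. If $\ell\ge1$, then $\eta\tau^2/2\le S\ell\le\eta\tau^2$, and \eqref{rec2} follows from \eqref{rec} and $1/\tau\le S^2/\tau^3$. If $\ell=0$, then $S^2/\tau^3\ge\eta^2$, and \eqref{rec2} follows from $M(0)\le5D^2$.

We iterate \eqref{rec2} in the way familiar from elliptic regularity theory. The numbers $\mu_j:=125^jM(5^j)$ satisfy $\mu_0\le5D^2$, and $\mu_{j+1}\le\mu_j/2+CS^2D^2$ whenever $5^j\le S$. So $\mu_j\le CS^2D^2$ in this range. As $M$ is nonincreasing, $M(\tau)\le CS^2D^2/\tau^3$ for $1\le\tau\le S$, and $M(\tau)\le CD^2/S$ for $\tau\ge S$.

\underline{Bound $R_K$.} It follows that $B_\tau\le CD^2\big(S^2/\tau^4+1/(S\tau)\big)$ for all $\tau\ge1$. For $K\ge4$, apply Lemma \ref{lem:energy} with $\tau=\lfloor K/4\rfloor\ge K/8$. For $K\le3$, use $R_K\le CD$, which follows from \eqref{res}, \eqref{bounds} and \eqref{abel}.

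Finally, $F(Y^K)-F(Y^*)=\beta\big(\Psi(Y^K)-\langle G^*,U^K\rangle\big)$. The tuples $\overline{Y^K}$, $H^K$ and $G^*$ have norm at most $CD$. The objective bound now follows from \eqref{gap} and \eqref{res}.\qed

\subsection{Proof of Lemma \ref{lem:T}}\label{app:T}
a) On $\mathcal I_\theta$, each $\blam_i^k$ is parallel to $\bn_i$, and $\bx^k-\by_i^k=\bn_i\bn_i^\top\bx^k$. The mean of the two matrices $\bn_i\bn_i^\top$ is $\operatorname{diag}(\theta,1-\theta)$. Hence, by induction,
\begin{equation}\label{lines}
\bx^k=\xi_k\be_1,\qquad\triangle\bg^k=\theta\bx^k,\qquad R_k\ge\sqrt\theta\,|\xi_k|.
\end{equation}
Let $\mathsf x(z)=\sum_{k\ge1}\xi_kz^{k-1}$, and define the formal series $\mathsf g,\mathsf v$ in the same way from the first coordinates of $\bg^k,\bv^k$. By \eqref{id}, $\bx^k=\bw^k+\bv^k+2\bg^k-\bg^{k-1}$. Together with \eqref{id}, \eqref{lines} and $\bw^0=\be_1$, this gives
\[
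(1-z)\mathsf g=\theta\mathsf x,\qquad\mathsf g=-P\mathsf v,\qquad\mathsf x=\frac{1+(2-z)\mathsf v}{1-z}+(2-z)\mathsf g.
\]
Eliminating $\mathsf g$ and $\mathsf v$, we find
\begin{equation}\label{gen}
(1-z)\mathsf x(z)=1+\sum_{k\ge1}(\xi_{k+1}-\xi_k)z^k=\frac1{1-\theta+\theta T(z)}.
\end{equation}
By hypothesis, the series converges on $\DD$ for every $\theta\in(0,1)$. So $T$ takes no negative real value on $\DD$. It is a nonconstant rational function, because $T(0)=1$ and $z=1$ is a pole. By the open mapping theorem, it also omits $0$ and $\infty$ on $\DD$. Its principal square root $h$ has the stated properties. Since $A+Z=2-z$, the polynomials $A$ and $Z$ have no common zero in $\DD$. Hence neither of them vanishes there.

b) For $0\le t<1$, the value $h(t)$ is real, and the Herglotz formula gives
\[
\frac1{1+t}\sqrt{\frac{A(t)}{P(t)}}=\frac{1-t}{1+t}h(t)=\int\frac{(1-t)^2}{|\zeta-t|^2}\,d\nu(\zeta).
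\]
The integral lies in $[\nu(\{1\}),1]$ and tends to $\nu(\{1\})$ as $t\to1$. Since $A(1)=1$, we get $m\ne0$ and $1/m=4\nu(\{1\})^2$. Therefore
\begin{equation}\label{radial}
m\ge\frac14,\qquad(1-t)^2h(t)^2\ge\frac1{4m}\quad(0\le t<1).
\end{equation}
The function $\phi:=\sqrt{A/P}$ is analytic near $1$, and there
\[
h(z)=\frac{\phi(z)}{1-z}=\frac{\phi(1)}{1-z}-\phi'(1)+\mathcal O(|1-z|).
\]
Let $z\to1$ along the unit circle, where $\RE\frac1{1-z}=\frac12$ and $\RE h\ge0$. We obtain
\[
1\ge\frac{2\phi'(1)}{\phi(1)}=A'(1)-\frac{P'(1)}m=m-1-\frac{P'(1)}m.
\]
Thus $-P'(1)\le1-(1-m)^2$. This is the claim, because $-P'(1)=\sum_j(j+1)a_j$ and $1-m=\sum_ja_j$.

c) Let $t:=S/(S+2)$, and let $\mathcal B$ be the inner disc of $\{|z-t|<1-t\}$. The function $Z/(2-z)=1-A/(2-z)$ omits $0$ and $1$ on $\DD$. It is real on $[0,1)$ and equals $1/2$ at $0$, so its value at $t$ lies in $(0,1)$. By Schottky's theorem, $|Z|\le C$ and $|A|\le C$ on $\mathcal B$. Harnack's inequality gives $|h|\ge h(t)/3$ on $\mathcal B$. Hence, by \eqref{radial},
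\[
|Z(z)|=\frac{|A(z)|}{|1-z|\,|h(z)|^2}\le\frac C{(1-t)h(t)^2}\le\frac{Cm}S\qquad(z\in\mathcal B).
\]
We transfer these bounds to a neighborhood of $1$. Let $|z-1|\le1/S$, so that $tz\in\mathcal B$ and $2|z|\le1+1/t$. Every root $\zeta$ of $Z$ has $|\zeta|\ge1$, and thus
\[
|\zeta/t-z|^2-|\zeta-z|^2=(1/t-1)\big[(1/t+1)|\zeta|^2-2\RE(\bar\zeta z)\big]\ge0.
\]
As $\deg Z\le S$, multiplying over the roots yields
\[
|Z(z)|\le t^{-S}|Z(tz)|\le e^2|Z(tz)|\le C\min\{1,m/S\}.
\]
So on the disc $|z-1|\le1/S$ we have $|A|\le C$, and $|P|\le Cm$ by the maximum principle. The Schwarz lemma gives $|A-1|\le CS|1-z|$ and $|P/m-1|\le CS|1-z|$ there. Since $m(1-z)^2T=A/(P/m)$, \eqref{local} follows.

If all $a_j\ge0$, then b) gives $|P'|\le1$ and $|P-1|\le1$ on $\DD$. Hence $|P/m-1|\le4|1-z|$ and $|A-1|=|1-z|\,|1-P|\le|1-z|$. This yields \eqref{local} with $\Gamma=10$.\qed

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
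We may assume $\delta<\infty$, so that Lemma \ref{lem:T} applies.

\underline{The bound $1/(2K)$.} This is the classical polynomial argument \cite{nemirovsky}. By \eqref{gen} and $T(0)=1$, $\xi_K$ is a polynomial in $\theta$ of degree at most $K-1$, equal to $1$ at $\theta=0$. By \eqref{lines}, $q(\sigma):=\sigma\xi_K(\sigma^2)$ is bounded by $\delta$ on $[-1,1]$. Bernstein's inequality gives $1=q'(0)\le2K\delta$.

\underline{The remaining bounds.} It suffices to show that \eqref{local} with $\Gamma\ge2$ implies $\delta\ge1/(1600\sqrt{\Gamma K})$. For $K<\Gamma$ this follows from the first bound. Let $K\ge\Gamma$ and set
\[
\omega:=(800\,\Gamma K\sqrt m)^{-1/2},\qquad\kappa:=\frac1{\sqrt m\,\omega},\qquad\theta:=\frac1{1+\kappa^2},\qquad z_0:=1-\Gamma\omega^2+\ii\omega.
\]
As $m\ge1/4$, we have $\Gamma\omega\le1/20$. Also $1-z_0=-\ii\omega(1+\ii\Gamma\omega)$ and $|z_0|^2\le1-\Gamma\omega^2$. Therefore
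\[
|1-z_0|\le2\omega\le1/\Gamma,\qquad1-|z_0|\ge\Gamma\omega^2/2.
\]
By \eqref{gen}, on the instance $\mathcal I_\theta$,
\[
\Xi(z):=(1-\theta)(1-z)\mathsf x(z)=\frac1{1+T(z)/\kappa^2}=\frac\kappa{2\ii}\Big(\frac1{h(z)-\ii\kappa}-\frac1{h(z)+\ii\kappa}\Big).
\]
This function is large at $z_0$. Indeed, by \eqref{local},
\[
\frac1{|\Xi(z_0)|}=\Big|1-\frac{m(1-z_0)^2T(z_0)}{(1+\ii\Gamma\omega)^2}\Big|\le|(1+\ii\Gamma\omega)^2-1|+2\Gamma\omega\le5\Gamma\omega.
\]
Next we bound its Taylor series in two parts. The functions $1/(h\mp\ii\kappa)$ have positive real part, which is at most $\kappa^{-2}$ at the origin. By Carath\'eodory's bound, every coefficient of $\Xi$ of positive order has modulus at most $2/\kappa$. So the terms of order less than $K$ contribute at most $1+2K/\kappa$ to $|\Xi(z_0)|$.

For $k\ge K$, \eqref{lines} gives $(1-\theta)|\xi_k|\le\kappa\delta$. The other terms thus contribute at most
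\[
(1-\theta)\Big|-\xi_Kz_0^K+(1-z_0)\sum_{k\ge K}\xi_{k+1}z_0^k\Big|\le\kappa\delta\Big(1+\frac4{\Gamma\omega}\Big)\le\frac{5\kappa\delta}{\Gamma\omega}.
\]
Combine the three estimates and multiply by $\Gamma\omega$:
\[
\frac15\le\Gamma\omega+2\Gamma K\sqrt m\,\omega^2+5\kappa\delta\le\frac1{20}+\frac1{400}+5\kappa\delta.
\]
Hence $\delta\ge1/(40\kappa)=m^{1/4}/(40\sqrt{800\,\Gamma K})\ge1/(1600\sqrt{\Gamma K})$.\qed

\end{document}
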